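# A Deterministic Correction of Firing Rate Collapse for Stationary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

At the timesteps used to train spiking neural networks, a leaky integrate-and-fire neuron typically fires less often than the diffusion approximation predicts. Perez-Nieves and Goodman called this firing rate collapse. They repaired it by adding random spikes, sampled using information about the incoming spikes and weights. We show that neither the randomness nor this information is needed when the inputs are stationary, independent between timesteps and individually weak. It suffices to reset by subtraction and to lower the threshold from its nominal value by the most recent overshoot. For Gaussian inputs this reduces the error from order $\Delta t^{1/2}$ to order $\Delta t^{3/2}$, and we compute the leading coefficient. Errors are measured against Siegert's rate at the mean and variance of the discretised input. Poisson or binary inputs with symmetric weights of size $w$ add an error $O(w\sqrt{\Delta t}+w^2)$. By comparison, for Gaussian inputs with subthreshold mean, the published Wiener correction has an error of order exactly $\Delta t$. For Gaussian inputs the new rule also restores, to leading order, the membrane distribution near threshold that is used to scale surrogate gradients. Time-varying inputs and training are not covered.

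## 1 Introduction

Deep spiking neural networks (SNNs) are sensitive to their initial weights, and several schemes choose these weights from a prediction of each layer's activity [1, 2, 3]. Perez-Nieves and Goodman [1] use Siegert's formula for the rate of a leaky integrate-and-fire (LIF) neuron. They observed that the prediction fails at a timestep of 1 ms, because summing the inputs of a step hides the threshold crossings that occur within it. Their random walk, Wiener and permutation corrections sample these hidden crossings.

All three corrections make the neuron stochastic, which they note may slow training. All three also need more than the summed input: spike counts, the weight variance, or the individual weights. We ask whether a deterministic neuron that sees only its own membrane potential can undo the collapse.

The effects of a finite timestep and of finite weights on LIF neurons are analysed in [4, 5, 6]. For general barrier problems there are two classical remedies. One lowers the barrier by $0.5826$ standard deviations of a step [7, 8, 9], with refinements in [10]. The other samples a Brownian bridge [11]. Both require the noise level. Lowther [12] proposed barrier adjustments for Monte Carlo simulation that do not require it, so neither that aim nor the principle of cancelling the mean overshoot is new here. Feeding an error into the next decision is also familiar, from sigma-delta modulation and from reset by subtraction [13].

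To our knowledge, feeding the overshoot from each spike into the next *threshold* has not been analysed. For stationary, temporally independent inputs we obtain the following.

- **A deterministic correction of order $\Delta t^{3/2}$.** The rule stores one number per neuron and has nothing to tune. Theorem 1 gives its leading error for Gaussian inputs and bounds the effect of finite weights.
- **A comparison with existing corrections.** For Gaussian inputs with subthreshold mean, a fixed threshold with a hard or soft reset removes the $\sqrt{\Delta t}$ error only at isolated noise levels. The classical shift with subtractive reset and the Wiener correction of [1] both leave an error of order $\Delta t$ (Theorem 2).
- **The distribution needed for the backward pass.** For Gaussian inputs the rule asymptotically reproduces the before-reset density of [1] near threshold. The standard neuron exceeds that density at threshold by a factor tending to $\sqrt\pi$ (Theorem 3).

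## 2 Background Theory

### 2.1 Spiking neurons in discrete time

We choose units in which $V_r=0$ and $V_{th}=1$. Let $\tau$ be the membrane time constant, $h=\Delta t/\tau$ and $\alpha=e^{-h}$. If input $i$ delivers $n_i[t]$ spikes in step $t$, the potential before reset is

$$\hat v[t+1]=\alpha v[t]+(1-\alpha)I+\sum_i w_in_i[t]=\alpha v[t]+(1-\alpha)\mu+X[t].\tag{1}$$

Here $X[t]$ is the centred input, and

$$\mu=I+\frac{\sum_iw_i\mathbb E n_i}{1-\alpha},\qquad s^2=\sigma^2h=\operatorname{Var}X[t].$$

For balanced Poisson inputs with rates $r_i$, these are the usual parameters $\mu=I$ and $\sigma^2=\tau\sum_ir_iw_i^2$. For unbalanced or binary inputs they differ from the continuous-time values at order $h$, and our results refer to the values defined here. The *standard neuron* fires when $\hat v\ge1$ and is reset to $0$.

### 2.2 Firing rate in the diffusion approximation

Define

$$u(x)=\int_0^\infty\big(e^{z(x-\mu)}-1\big)e^{-\sigma^2z^2/4}\,\frac{dz}{z}.\tag{2}$$

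Then $u'(x)=\frac{\sqrt\pi}{\sigma}e^{y^2}(1+\operatorname{erf}y)$ with $y=(x-\mu)/\sigma$. Siegert's rate is therefore $1/(\tau\mathcal T)$, where $\mathcal T(\mu,\sigma)=u(1)-u(0)$. Differentiating (2) gives

$$\mathcal T_{\mu\mu}=u''(1)-u''(0)>0,\qquad \partial\mathcal T/\partial(\sigma^2)=-\tfrac14\mathcal T_{\mu\mu}.$$

Let $u_h$ be (2) with $\sigma^2$ replaced by $2s^2/(1-\alpha^2)=\sigma^2+s^2+O(h^2)$. Then

$$u_h(1)-u_h(0)=\mathcal T-\tfrac14s^2\mathcal T_{\mu\mu}+O(h^2).\tag{3}$$

Let $N$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The martingale identity of Novikov and Kordzakhia [14, Proposition 2] reads

$$\mathbb E\,u_h(\alpha x+(1-\alpha)\mu+sN)=u_h(x)+h.\tag{4}$$

### 2.3 Overshoot of a Gaussian random walk

The following facts are classical [7, 15, 16]. Let $H$ be the first positive value of a standard Gaussian walk started at $0$. The overshoot of the walk over any level $y\geq0$ is stochastically smaller than $|N|$. As $y\to\infty$ it converges in total variation, exponentially fast [16, Theorem VII.2.10], to a variable $R$ with density $\sqrt2\,\mathbb P(H>x)$ on $x>0$.

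Put $K(z)=\mathbb Ee^{zR}=\sqrt2(\mathbb Ee^{zH}-1)/z$. The Wiener–Hopf identity $1-e^{z^2/2}=(1-\mathbb Ee^{zH})(1-\mathbb Ee^{-zH})$ becomes

$$K(z)K(-z)=\frac{2(e^{z^2/2}-1)}{z^2}.\tag{5}$$

The first three cumulants of $R$ are

$$\beta=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826,\qquad\frac14,\qquad\beta_3=\frac{\zeta(3/2)}{(2\pi)^{3/2}}\approx0.1659.$$

The second follows by expanding (5). For the third, $K$ is entire of order at most two and has no zeros with $\operatorname{Re}z<0$. By (5), its zeros $z_j$ are $\sqrt{4\pi n}\,e^{\pm i\pi/4}$ for $n\ge1$. Hadamard's product then gives $\beta_3=-2\sum_jz_j^{-3}$.

We write $R_\delta$ for a variable whose law is that of $R$ reweighted by $e^{\delta x}/K(\delta)$. Thus

$$\mathbb ER_\delta=\beta+\tfrac14\delta+O(\delta^2),\qquad\operatorname{Var}R_\delta=\tfrac14+\beta_3\delta+O(\delta^2).\tag{6}$$

## 3 Firing Rate Collapse

### 3.1 General assumptions

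**Assumption 1.** The $X[t]$ are independent and identically distributed. Each is a finite sum of independent centred variables $X_i$ with

$$\sum_i\mathbb EX_i^2=s^2,\qquad\sum_i\mathbb EX_i^6\le s^2w^4,\qquad\Big|\sum_i\mathbb EX_i^3\Big|\le s^2\gamma.$$

By Hölder's inequality, $\sum\mathbb E|X_i|^3\le s^2w$ and $\sum\mathbb EX_i^4\le s^2w^2$. We therefore always take $\gamma\le w$. The main examples are as follows.

- Independent binary inputs satisfy the assumption with $w=\max|w_i|$.
- Independent Poisson inputs satisfy it with any $w>\max|w_i|$, on splitting each count into many independent parts.
- Gaussian inputs $X=sN$ satisfy it for every $w>0$, so we may put $w=\gamma=0$ in all estimates.

In the first two cases $\gamma=0$ if the weights are symmetric, meaning that they come in opposite pairs with equal rates.

**Assumption 2.** The pair $(\mu,\sigma)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$, and $h$ and $w$ are below a constant depending on that set.

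The constants $C$, $\lambda>0$ and those in $O(\cdot)$ depend only on this set, unless stated otherwise. We write $\nu$ for any long-time limit point of the number of spikes per unit time. Statements about $\nu$ hold almost surely for all such limit points.

### 3.2 Problem identification

A *passage* is the sequence $x_{t+1}=\alpha x_t+(1-\alpha)\mu+X[t]$, started at $x_0\in[-\frac14,\frac14]$ and stopped at the first time $T$ at which $x_T\ge\theta$. The level $\theta$ lies in $[\frac34,\frac54]$, and the overshoot is $Q=x_T-\theta$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Let $U=u_h$ on $(-\infty,2]$ and $U'=\chi u_h'$. By (2), $U$ is nondecreasing and bounded above, and its derivatives of orders one to five are bounded by $C$.

**Lemma 1.** *Under Assumptions 1 and 2, every passage has $\mathbb ET\le C/h$.*

*Consider also any neuron that starts at $0$, fires at least whenever $\hat v\ge\frac54$, is reset into $[-\frac14,\frac14]$, and does not use future inputs. Let $t_k$ be the step of its $k$th spike, and let $Y_k$ and $S_k$ be its potentials just before and after that reset. Almost surely, as $m\to\infty$,*

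$$\frac{ht_m}{m}=\frac1m\sum_{k=1}^m\big(U(Y_k)-U(S_k)\big)+O(h^2+w^2+\gamma)+o(1).\tag{7}$$

Equation (7) expresses the collapse through quantities that the neuron can observe. Siegert's formula corresponds to $Y_k=1$ and $S_k=0$. An overshoot $Q$ adds about $u'(1)Q$ to the right-hand side. Reset by subtraction returns only $u'(0)Q$, which is much less when the neuron is driven by fluctuations.

The next two lemmas describe the overshoot. All three lemmas are proved in Supplementary S1.

**Lemma 2.** *Under Assumptions 1 and 2, put $\ell^2=s^2+w^2$. Every passage has $\mathbb EQ^4\le C\ell^4$. If $w\le s$, then $y_t=(x_t-\theta)/s$ satisfies*

$$\mathbb E\sum_{t<T}(1+|y_t|)^{-3}\le C.\tag{8}$$

**Lemma 3.** *Under Assumptions 1 and 2, suppose $w\le s$ and put $\delta=(1-\alpha)(\mu-\theta)/s$. For $g(y)=y$, $y^2$ or $y^3$, every passage satisfies*

$$\mathbb Eg(Q/s)=\mathbb Eg(R_\delta)+O(h+w/s).$$

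*For Gaussian inputs this also holds for $g(y)=e^{zy}$, with constants depending on $z\in\mathbb R$.*

### 3.3 Correcting the threshold with the previous overshoot

The *carry neuron* keeps a number $c$ in addition to $v$. Both start at $0$.

**Algorithm 1.** One timestep of the carry neuron.

```
v_hat = alpha*v + (1 - alpha)*I + summed input
if v_hat >= 1 - c:
    the neuron spikes
    c_new = min(v_hat - (1 - c), 1/4)
    v = c_new - c
    c = c_new
else:
    v = v_hat
```

The cap at $\frac14$ only keeps the reset away from the threshold. When the cap is inactive, the reset is the usual subtraction $v=\hat v-1$.

**Theorem 1.** *Under Assumptions 1 and 2, the rate of the carry neuron satisfies*

$$\frac1{\nu\tau}=\mathcal T+\frac{\zeta(3/2)}{(2\pi)^{3/2}}\,\sigma(\mu-1)\,\mathcal T_{\mu\mu}\,h^{3/2}+O\big(h^2+w\sqrt h+w^2+\gamma\big).\tag{9}$$

*In particular, for Gaussian inputs the error has order exactly $h^{3/2}$ if $\mu\ne1$, and is $O(h^2)$ if $\mu=1$.*

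No relation between $w$ and $h$ is required, so a step may contain many input spikes or very few.

**Proof.** Let $Q_k$ be the overshoot at spike $k$. Put $c_k=\min(Q_k,\frac14)$, $c_0=0$ and $e_k=c_k-c_{k-1}$. Given the history $\mathcal F_{k-1}$ up to spike $k-1$, the next interval is a passage with $\theta=1-c_{k-1}$.

We have $S_k=e_k$, and $Y_k=1+e_k$ unless $c_k=\frac14$. Set $F(e)=u_h(1+e)-u_h(e)$. Since $U$ is bounded on $[-\frac14,\infty)$, Taylor's theorem gives

$$U(Y_k)-U(S_k)=F(0)+F'(0)e_k+\tfrac12F''(0)e_k^2+\tfrac16F'''(0)e_k^3+O(c_k^4+c_{k-1}^4).\tag{10}$$

Write $\langle\cdot\rangle$ for the average over $k\le m$, omitting terms that vanish as $m\to\infty$. By the strong law for martingale differences, a bounded $\mathcal F_k$-measurable term in such an average may be replaced by its conditional mean given $\mathcal F_{k-1}$. Lemma 2 and Hölder's inequality therefore give $\langle c_k^j\rangle\le C\ell^j$ for $1\le j\le4$.

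The linear term in (10) telescopes:

$$\sum_{k\le m}e_k=c_m\in[0,\tfrac14],\qquad\text{so}\qquad\langle e_k\rangle=0.\tag{11}$$

*Case 1: $w>s$.* The remaining nonconstant terms in (10) average to $O(w^2)$. Since $h=O(w^2)$, equations (3) and (7) give (9).

*Case 2: $w\le s$.* Put $\delta_0=(1-\alpha)(\mu-1)/s$ and $M_j=s^j\,\mathbb ER_{\delta_0}^j$. In interval $k$ we have $\delta=\delta_0+O(sc_{k-1})$. For $j\le3$, the cap changes the $j$th moment by at most $C\,\mathbb EQ^4=O(s^4)$. Lemma 3 then gives

$$\mathbb E[c_k^j\mid\mathcal F_{k-1}]=M_j+O\big(s^j(h+w/s+sc_{k-1})+s^4\big),\qquad j=1,2,3.$$

We average this once as it stands, and once after multiplying by $c_{k-1}^i$. The result is

$$\langle c_{k-1}^ic_k^j\rangle=M_iM_j+O(h^2+w\sqrt h),\qquad i+j\in\{2,3\}.$$

In $\langle e_k^3\rangle$ the main terms $M_3-3M_1M_2+3M_2M_1-M_3$ cancel, leaving $O(h^2+w\sqrt h)$. For the second moment, (6) gives

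$$\langle e_k^2\rangle=2(M_2-M_1^2)+O(h^2+w\sqrt h)=\tfrac12s^2+2\beta_3s^2\delta_0+O(h^2+w\sqrt h).$$

Now use (3) for $F(0)$, together with $F''(0)=\mathcal T_{\mu\mu}+O(h)$. The average of (10) is

$$\mathcal T-\tfrac14s^2\mathcal T_{\mu\mu}+\tfrac14s^2\mathcal T_{\mu\mu}+\beta_3s^2\delta_0\mathcal T_{\mu\mu}+O(h^2+w\sqrt h).$$

The terms of order $h$ cancel. Since $s^2\delta_0=\sigma(\mu-1)h^{3/2}+O(h^{5/2})$, equation (7) gives (9). ∎

Two separate cancellations are involved. Equation (11) removes the $\sqrt h$ term, and it holds for every input sequence. The term of order $h$ disappears because $\operatorname{Var}R$ is exactly $\frac14$. Update (1) does not let inputs decay within their own step, which adds variance to the membrane. The fluctuations of the carry offset exactly this excess.

For a sense of scale, take $\mu=0.8$, $\sigma^2=0.05$, $\tau=10$ ms and $\Delta t=1$ ms, where Siegert's rate is about 18.3 Hz. The leading error term is about 24% of $\mathcal T$ for the standard neuron, by (12) below. For the carry neuron it is about 1%. These figures are evaluations of the formulas, not simulations.

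### 3.4 Comparison with other corrections

For Gaussian inputs, the Wiener correction of [1] works as follows. Let $d=\alpha v+(1-\alpha)\mu$. If $\hat v<1$, the neuron still fires with probability $\exp(-2(1-d)(1-\hat v)/s^2)$. Every spike resets it to $0$.

**Theorem 2.** *Under Assumption 2, let the inputs be independent Gaussians and let $\mu<1$.*

*(i) Fix $a,b\in\mathbb R$ and $q\in[0,1]$. A neuron with threshold $1+a\sqrt h$ and reset $b\sqrt h+q\min(Q,\frac18)$ has*

$$\frac1{\nu\tau}=\mathcal T+\big[(a+\beta\sigma)u'(1)-(b+q\beta\sigma)u'(0)\big]\sqrt h+O(h)\tag{12}$$

*as $h\to0$, with constants depending also on $a$ and $b$. For fixed $\mu,a,b,q$, the bracket vanishes only at isolated values of $\sigma$.*

*(ii) The classical shift with subtractive reset, $a=b=-\beta\sigma$ and $q=1$, has*

$$\frac1{\nu\tau}=\mathcal T-\tfrac18\big[2(1-\mu)(u'(1)-u'(0))+\sigma^2\mathcal T_{\mu\mu}\big]h+O(h^{3/2}).$$

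*(iii) The Wiener correction has*

$$\frac1{\nu\tau}=\mathcal T+\tfrac14\sigma^2u''(0)\,h+O(h^{3/2}).$$

*The coefficients of $h$ in (ii) and (iii) are nonzero.*

**Proof.** See Supplementary S2.

Part (ii) shows that replacing the carry by its asymptotic mean $\beta s$ makes the neuron less accurate for small $h$, even though doing so requires knowing $\sigma$. The first-order term in (iii) comes entirely from the hard reset and can be numerically small. The main practical gain over the Wiener correction is thus the removal of the sampling and of the input statistics.

## 4 The Before-Reset Distribution

In [1] the surrogate gradient is scaled using a before-reset density $\hat P$. It is obtained by evolving the stationary Fokker–Planck density freely for one step. The stationary density vanishes at threshold with slope $-2/(\sigma^2\mathcal T)$, and an interspike interval has $\mathcal T/h$ steps on average. To leading order, the predicted number of steps per interval with $(\hat v-1)/s\in dx$ is therefore $p(x)\,dx$, where

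$$p(x)=\int_{-\infty}^02|y|\,\varphi(x-y)\,dy,\qquad p(0)=\sqrt{2/\pi}.$$

Let $p_k(x)\,dx$ be the actual expected number of such steps in the $k$th interval, including its firing step.

**Theorem 3.** *Under Assumption 2, let the inputs be independent Gaussians and let $h\to0$. For the carry neuron, $p_k(x)\to p(x)$ uniformly over $k\ge2$ and bounded $x$. For the standard neuron, $p_k(0)\to\sqrt\pi\,p(0)$.*

**Proof.** For a passage, put $\Lambda(z)=\mathbb E\sum_{t<T}e^{zy_t}$. By (8), $\Lambda$ and $\Lambda'$ are bounded on compact subsets of $z>0$. Since $y_{t+1}=\alpha y_t+\delta+N$, summing the increments of $e^{zy_t}$ gives

$$\mathbb Ee^{zQ/s}-e^{zy_0}=e^{\delta z+z^2/2}\Lambda(\alpha z)-\Lambda(z).$$

Here $\delta\to0$, $\alpha\to1$ and $y_0\to-\infty$. By Lemma 3, $\Lambda(z)\to K(z)/(e^{z^2/2}-1)$ uniformly over passages.

For the carry neuron, let $\pi_k$ be the expected occupation measure of $(v-1)/s$ in interval $k$. Measuring from $1$ rather than from $1-c_{k-1}$ multiplies the conditional transform by $e^{-zc_{k-1}/s}\le1$. By Lemmas 2 and 3, the mean of this factor tends to $K(-z)$. Hence, by (5),

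$$\int e^{zy}\,\pi_k(dy)\to\frac{K(z)K(-z)}{e^{z^2/2}-1}=\frac2{z^2}=\int_{-\infty}^0e^{zy}\,2|y|\,dy.$$

By the continuity theorem for Laplace transforms, $e^y\pi_k(dy)$ converges weakly to $2|y|e^y\,dy$ on $y\le0$. This holds along any choice of $k=k(h)\ge2$. Finally,

$$p_k(x)=\int\varphi(x-\alpha y-\delta_0)\,\pi_k(dy).$$

The functions $e^{-y}\varphi(x-\alpha y-\delta_0)$ converge to the bounded equicontinuous family $e^{-y}\varphi(x-y)$, uniformly over $y\le0$ and bounded $x$. This proves the first claim.

For the standard neuron, the same argument without the shift shows that $p_k$ has a continuous, locally uniform limit. On $x>0$, $p_k$ is the density of $Q/s$, which converges in law to $R$ by Lemma 3. The limit is therefore $\sqrt2\,\mathbb P(H>x)$ on $x>0$, and by continuity it equals $\sqrt2=\sqrt\pi\,p(0)$ at $x=0$. ∎

Consider a box surrogate centred at $1$ and much narrower than $s$. In the limit, the standard neuron activates it $\sqrt\pi$ times as often per spike as $\hat P$ predicts. The carry neuron activates it as often as predicted.

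## 5 SNN Initialisation Strategy

The strategy of [1] can now be used with Algorithm 1 in place of a stochastic correction.

1. Choose the weight variance $\sigma_w^2$ so that Siegert's formula returns the target rate $\nu^*$.
2. Compute the surrogate scale from $\hat P$, keeping the surrogate centred at the nominal threshold $1$.

Suppose we adopt the layer-by-layer approximation, in which $n$ inputs at rate $\nu$ act as independent Gaussian inputs with $\mu=I$ and $\sigma^2=n\sigma_w^2\tau\nu$. Suppose also that the resulting Siegert map contracts near $\nu^*$ with constant $\rho<1$. In that neighbourhood Theorem 1 gives

$$|\nu^{(l+1)}-\nu^*|\le\rho\,|\nu^{(l)}-\nu^*|+Ch^{3/2}.$$

For small $h$ and $\nu^{(0)}=\nu^*$, induction keeps every layer within $Ch^{3/2}/(1-\rho)$ of the target. This is a statement about the approximation, since the spike trains of a real hidden layer are correlated in time.

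## 6 Discussion and Conclusions

For stationary, temporally independent and weak inputs, a neuron can recover Siegert's rate without sampling the crossings that it missed. Their cost is recorded in its own overshoots, and it can repay that cost at the next spike. The extra work is one stored number per neuron and a few operations per spike.

There are three limitations. Firstly, our target is the diffusion rate, because this is what the initialisation uses. A continuous-time neuron with finite weights has a different rate [5], and we do not try to reproduce it. Secondly, the carry reflects the input at the previous spike. We do not expect the same accuracy if the input statistics change appreciably between spikes. Thirdly, the results are asymptotic and we report no simulations. Theorem 3 supplies the density used in the gradient calculation of [1], but not the independence assumptions of that calculation. The effect of the rule on training remains to be tested.

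# Supplementary Materials

## S1 Proofs of the Lemmas

Throughout, $d=\alpha x+(1-\alpha)\mu$.

### S1.1 Proof of Lemma 1

Let $x\le\frac54$, so that $d\le\frac32$. We have $|u_h(y)-U(y)|\le Ce^{Cy^2}\mathbf 1\{y>2\}$. Hence (4) holds for $U$ with an error $O(e^{-\lambda/h})$.

We now use Lindeberg's method, replacing the $X_i$ one at a time by Gaussians of equal variance. Let $W_i$ be the sum of the other terms at the $i$th replacement. Taylor expansion gives

$$\mathbb EU(d+X)-\mathbb EU(d+sN)=\tfrac16\sum_i\mathbb EX_i^3\;\mathbb EU'''(d+W_i)+O(s^2w^2).$$

Each $W_i$ is centred with variance at most $s^2$, so $\mathbb EU'''(d+W_i)=U'''(d)+O(s^2)$. The sum is therefore $O(s^2\gamma+s^4w)$. Using $2hw\le h^2+w^2$, we obtain

$$\mathbb EU(d+X)-U(x)=h\big(1+O(h^2+w^2+\gamma)\big)\ge h/2.$$

Stopping at $T\wedge n$ and letting $n\to\infty$ gives $\frac h2\mathbb ET\le\sup U-U(x_0)\le C$. In particular, the neuron in the lemma fires infinitely often.

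Since $U$ is Lipschitz, the increments $U(\hat v[t+1])-U(v[t])$ have bounded conditional variance. Sum them over $t<t_m$ and apply the martingale strong law:

$$\sum_{k\le m}\big(U(Y_k)-U(S_k)\big)+O(1)=ht_m\big(1+O(h^2+w^2+\gamma)\big)+o(t_m).$$

The left side is at most $Cm$, so $\limsup ht_m/m\le C$. Dividing by $m$ gives (7). ∎

### S1.2 Proof of Lemma 2

Direct expansion gives $\mathbb EX^4\le3s^2\ell^2$, and Rosenthal's inequality gives $\mathbb EX^6\le Cs^2\ell^4$. There is a constant $C_1>0$ such that, for all $x<\theta$,

$$d\ge x-C_1h,\qquad d-\theta\le\tfrac12(x-\theta)+C_1h.\tag{13}$$

For small $h$ we have $C_1h\le\ell$. Let $G(y)$ be the expected number of times $t<T$ with $x_t>\theta-y$. By Lemma 1, $hG\le C$.

Put $Z=|X|+C_1h$. By (13), a crossing from $x$ requires $\theta-x\le2Z$, and its overshoot is at most $Z$. Each input is independent of the past, so

$$\mathbb EQ^4\le\mathbb E[Z^4G(3Z)]<\infty.\tag{14}$$

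Fix $y\ge4\ell$ and let $f(x)=(x-\theta+2y)_+^2$. For $x<\theta$, convexity and (13) give

$$\mathbb Ef(d+X)\ge f(d)\ge f(x)-4C_1hy\,\mathbf 1\{x>\theta-2y\}.$$

If also $x>\theta-y$, then $d-\theta+2y\ge3\ell$, and so

$$f(d+X)\ge f(d)+f'(d)X+X^2\mathbf 1\{|X|\le3\ell\}.$$

The last term has mean at least $s^2-\mathbb EX^4/(9\ell^2)\ge\frac23s^2$. Summing the expected increments of $f$ up to $T\wedge n$ and letting $n\to\infty$ gives

$$\tfrac23s^2G(y)\le\mathbb E(2y+Q)^2+4C_1hy\,G(2y).$$

For $4\ell\le y\le1$, apply this inequality at $y$ and at $2y$, and then use $hG(4y)\le C$. We obtain

$$hG(y)\le C(y^2+\ell^2+\mathbb EQ^2).\tag{15}$$

The bound extends to $y<4\ell$ by monotonicity, and to $y>1$ because $hG\le C$.

Insert (15) into (14), using $\mathbb EZ^4\le Ch\ell^2$ and $\mathbb EZ^6\le Ch\ell^4$. This gives

$$\mathbb EQ^4\le C\ell^4+C\ell^2(\mathbb EQ^4)^{1/2},$$

and hence $\mathbb EQ^4\le C\ell^4$. If $w\le s$, then (15) now reads $G(sy)\le C(1+y)^2$. The left side of (8) equals $3\int_0^\infty G(sy)(1+y)^{-4}dy$, which is therefore bounded. ∎

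### S1.3 Proof of Lemma 3

Put $\bar g=\mathbb Eg(R_\delta)$ and $A(y)=e^{\delta y}(g(y)-\bar g)$ for $y\ge0$, so that $\mathbb EA(R)=0$. For $y<0$, let $A(y)$ be the mean of $A$ at the first nonnegative position of a standard Gaussian walk started at $y$.

The exponential convergence and the tail bound in Section 2.3, with the Cauchy–Schwarz inequality, give $|A(y)|\le Ce^{-\lambda|y|}$ on $y<0$. On that half-line $A(y)=\mathbb EA(y+N)$, so $A'(y)=\mathbb E[NA(y+N)]$ obeys the same bound.

Let $B(y)=e^{-\delta y}A(y)$, which equals $g-\bar g$ on $y\ge0$. Since $\delta=O(\sqrt h)$, both $B$ and $B'$ decay exponentially on $y<0$. Using $\varphi(z-\delta)=e^{\delta z-\delta^2/2}\varphi(z)$, we find

$$\mathbb EB(\alpha y+\delta+N)=e^{-\delta^2/2}B(\alpha y)=B(y)+O(he^{-\lambda|y|}),\qquad y<0.\tag{16}$$

For non-Gaussian inputs, put $\xi=X/s$, $\xi_i=X_i/s$ and $\epsilon=w/s\le1$. Both $\sum\mathbb E|\xi_i|^3$ and $\sum\mathbb E\xi_i^6$ are at most $\epsilon$. For the three polynomial choices of $g$, we claim that

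$$|\mathbb EB(x+\xi)-\mathbb EB(x+N)|\le C\epsilon(1+|x|)^{-3},\qquad x\le1.\tag{17}$$

Split $B$ into $B_1=\chi B$ and $B_2=(1-\chi)B$.

For $B_1$ we use Bikelis's inequality [17]. For a sum of independent centred variables with total variance one, it states that

$$|\mathbb P(\xi<z)-\Phi(z)|\le C(1+|z|)^{-3}\sum_i\mathbb E|\xi_i|^3.$$

The function $B_1$ has bounded variation, with $\int(1+|z|)^3|dB_1(z)|\le C$ including its jump at $0$. Integration by parts and $1+|x|\le(1+|z|)(1+|z-x|)$ give (17) for $B_1$.

The function $B_2'''$ is bounded and vanishes on $(-\infty,2]$. For $x\le1$ it therefore satisfies $|B_2'''(x+z)|\le C|z|^3(1+|x|)^{-3}$. Apply Lindeberg's method to the $\xi_i$. The partial sums $W_i$ have $\mathbb EW_i^4\le4$, so the total error is at most

$$C(1+|x|)^{-3}\sum_i\big(\mathbb E|\xi_i|^3\,\mathbb E|W_i|^3+\mathbb E\xi_i^6\big)\le C\epsilon(1+|x|)^{-3}.$$

This proves (17).

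Along a passage, $y_{t+1}=\alpha y_t+\delta+X[t]/s$. By (16) and (17), the conditional mean increment of $B(y_t)$ is $O((h+\epsilon)(1+|y_t|)^{-3})$ for $t<T$. We may sum up to $T$, because $B$ is bounded on $y<0$ and $g(Q/s)$ is integrable. For the exponential case with Gaussian inputs, integrability follows from $\mathbb Ee^{zQ/s}\le\mathbb ET\,\mathbb Ee^{|z|Z/s}$. By (8),

$$\mathbb Eg(Q/s)-\bar g=B(y_0)+O(h+\epsilon).$$

Finally, $y_0\le-1/(2s)$, so $B(y_0)=O(h)$. ∎

## S2 Proof of Theorem 2

*(i)* Lemmas 2 and 3 and equation (6) give, conditionally on the past,

$$\mathbb EQ=\beta s+\tfrac14(\mu-1)h+O(h^{3/2}),\qquad\mathbb E(Q-\beta s)^2=\tfrac14s^2+O(h^{3/2}),\qquad\mathbb EQ^4=O(h^2).$$

Expanding (7) to first order and using (3) gives (12). Since $\mu<1$, the formula for $u'$ shows that $u'(0)/u'(1)$ is exponentially small in $\sigma^{-2}$ as $\sigma\to0$. The bracket divided by $u'(1)$ is therefore $a+\beta\sigma+o(\sigma)$, which is not identically zero. It is analytic on $\sigma>0$, so its zeros are isolated.

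*(ii)* Put $e=Q-\beta s$. Outside an event of probability $O(h^2)$, the summand in (7) is $F(e)$. By the moments above, its conditional mean is

$$F(0)+\tfrac14F'(0)(\mu-1)h+\tfrac18F''(0)s^2+O(h^{3/2}).$$

Equation (3) gives the stated formula. Both terms in its bracket are positive.

*(iii)* Realise each input as the endpoint of a Brownian path started at $d<1$. The correction then fires exactly when this path reaches $1$. This happens no later than in the passage with $\theta=1$, so (8) applies. Let $L\in[0,1]$ be the fraction of the step that remains at the hitting time. Given $L$, the variable $Y-1$ is centred Gaussian with variance $s^2L$.

We show that $\mathbb EL=\frac12+O(\sqrt h)$. Let $\eta$ be the hitting time of $0$ for a standard Brownian motion started at $y<0$, and put $\psi(y)=\mathbb E[\lceil\eta\rceil-\eta]-\frac12$. The Fourier series of the sawtooth function gives

$$\psi(y)=\sum_{n\ge1}\frac{\mathbb E\sin(2\pi n\eta)}{\pi n},\qquad|\mathbb Ee^{2\pi in\eta}|=e^{-|y|\sqrt{2\pi n}}.$$

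Since $\psi$ is also bounded, $|\psi(y)|\le Ce^{-\lambda|y|}$. The Markov property at time $1$ and the reflection principle give

$$\psi(y)=\int_{-\infty}^0\psi(z)\big(\varphi(z-y)-\varphi(z+y)\big)dz+2\int_0^1\Phi(y/\sqrt t)\,dt-\Phi(y).$$

Differentiating shows that $|\psi'(y)|\le Ce^{-\lambda|y|}$.

Consider the process equal to $\psi(y_t)$ before the spike and to $L-\frac12$ at the spike. Its conditional mean increment is

$$\psi(\alpha y_t+\delta_0)-\psi(y_t)=O(\sqrt h\,e^{-\lambda|y_t|}).$$

Summing with (8) gives $\mathbb EL-\frac12=\psi(y_0)+O(\sqrt h)=O(\sqrt h)$.

It follows that $\mathbb EU(Y)=u_h(1)+\frac14s^2u''(1)+O(h^{3/2})$. The intervals are independent and identically distributed, so (3) and (7) give the result. Finally, $u''(0)>0$ by (2). ∎
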